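# On the Number of Arcs Needed in the Sharp Lagrangian Approach to Bang–Bang Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bang–bang control is described by the durations of its arcs, and their nonnegativity is moved into a sharp Lagrangian, arcs may run backward in time at a price. We study how many arcs are needed to make both the backward time and the terminal error small. The system consists of finitely many smooth vector fields, bounded together with their derivatives. For each integer $r\ge3$, the endpoint of any relaxed trajectory is reached within $O(\varepsilon^r)$, with backward time $O(\varepsilon)$, by $O(\varepsilon^{-\beta_r})$ arcs, where $\beta_r\le\kappa\ln r+3/2$ and $\kappa=0.3733\ldots$. A single-input example shows that the exponent cannot be lower than $\kappa\ln r$, and that $\beta_r$ is optimal for $r\le6$ and for odd $r\le31$. If the target is reachable and the Lie brackets of length at most $r$ span the space there, the sharp dual function of the $N$-arc problem with exact terminal condition converges at the rate $N^{-1/\beta_r}$. The usual controllability argument gives only $N^{-2/r}$. We also obtain a quantitative form of the order barrier for splitting methods.

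**Mathematics Subject Classifications.** 49M25, 49M29, 93B05, 90C26, 65L70

**Key words:** Arc-time parametrization, Bang–bang control, Lie brackets, Order barrier, Sharp Lagrangian

## 1. Introduction

The sharp Lagrangian closes the duality gap for continuous equality constrained problems on compact sets. Its dual can be solved by the modified subgradient (MSG) algorithm of Gasimov [8]. Burachik, Gasimov, Ismayilova and Kaya [5] proved primal and dual convergence results for this algorithm, and related the boundedness of its iterates to the existence of dual solutions; see also [6].

One application in [5] is time-optimal bang–bang control. As in [9], the number $N$ of arcs is fixed and their durations $\xi_k$ are the unknowns. The requirement $\xi_k\ge0$ is written as $\sum_k\min\{0,\xi_k\}=0$ and dualized, so the subproblems may run the system backward. The convergence theory applies for each fixed $N$. It does not say how large $N$ must be for the result to describe the control problem.

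We answer this question without assumptions on the structure or the normality of optimal controls. There are two violations to consider, the terminal error and the total backward time. For smooth systems with finitely many modes we show that they can be made $O(\varepsilon^r)$ and $O(\varepsilon)$, respectively, with $O(\varepsilon^{-\beta_r})$ arcs. We also construct a system which needs at least a constant times $\varepsilon^{-\underline\beta_r}$ arcs. Both exponents are explicit, and
$$\kappa\ln r\le\underline\beta_r\le\beta_r\le\kappa\ln r+\tfrac32,\qquad \kappa:=\max_{t\ge2}\frac{1-2/t}{\ln t}=0.3733\ldots. \tag{1}$$
With forward arcs alone, the same terminal accuracy can require a constant times $\varepsilon^{-r/2}$ arcs. A vanishing amount of backward time thus reduces the exponent from linear to logarithmic in $r$.

Approximation by piecewise constant and by switching controls is studied in [14, 18]. An exact terminal condition is usually recovered afterwards by local controllability, so that the Hölder exponent of the minimum time function enters the rate; see, for example, [7]. When brackets of length $r$ are needed, this leads to convergence exponents of order $1/r$. Exponents of that order also appear in the related estimates of Breuillard and Le Donne [4] for nilpotent groups. In our problem the correct order turns out to be $1/\ln r$.

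The question is also connected with splitting methods. Sheng [15] and Suzuki [17] showed that real splittings of order higher than two need negative steps; see also [2]. Iterating a fixed such method spends a fixed proportion of the time going backward. We show that any order $p$ is compatible with backward time $O(N^{-\alpha})$ for some $\alpha>0$, and we find the asymptotics of the best $\alpha$ as $p\to\infty$.

Several ingredients have earlier sources. Treating Lie brackets as additional controls is due to Lafferriere and Sussmann [10]. Lemma 3 is a variant of a result of Stoll [16] on two-step groups. Compensating many forward steps by a single backward one appears in McLachlan [11]. The obstruction in Example 1 is classical, and is used in [1] for splitting methods and in [3] for word metrics. Our contributions are the multiscale elimination of brackets, the hierarchy of obstructions which nearly matches it, and the resulting law (1).

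Section 2 collects the tools. Section 3 introduces the arc-time problem and the exponents. Section 4 proves the upper and lower bounds. Section 5 applies them to the dual function, the MSG algorithm and splitting methods.

## 2. Preliminaries

Let $F_1,\dots,F_q$ be vector fields on $\mathbb R^n$, called *modes*. We assume throughout:

**(A)** The modes are $C^\infty$, and they and their derivatives of every order are bounded.

A *relaxed control* is a measurable map $\lambda$ from $[0,T]$ to the unit simplex of $\mathbb R^q$. The time-$T$ map of $\dot z=\sum_i\lambda_i(t)F_i(z)$ is denoted by $\Phi^\lambda$.

A *word* $\xi$ is a finite list of *arcs* $(i_k,\xi_k)$, $k=1,\dots,N$, with $\xi_k\in\mathbb R$. Writing $e^F$ for the time-one flow of $F$, we set
$$\Phi^\xi:=e^{\xi_NF_{i_N}}\circ\cdots\circ e^{\xi_1F_{i_1}},\qquad B(\xi):=\sum_k\max\{0,-\xi_k\}.$$
We call $B(\xi)$ the *backward time*, $\sum_k|\xi_k|$ the *length*, and $\sum_{k:i_k=i}\xi_k$ the *net time* of mode $i$. A word is *forward* if $B(\xi)=0$. The letter $C$ denotes constants which may change from line to line.

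We quote two results. For a counting measure, the first is Carathéodory's theorem. The second is the quantitative Chow theorem, obtained by composing commutators of flows.

**THEOREM 1** (Richter [13]). *If $\mu$ is a finite positive measure and $\varphi$ is an integrable map into $\mathbb R^d$, then $\int\varphi\,d\mu$ is a nonnegative linear combination of at most $d$ values of $\varphi$.*

**THEOREM 2** (see [12, Chapter 2]). *Suppose that the modes and their brackets of length at most $r$ span $\mathbb R^n$ at $y$. Then there is $C$ such that every $z$ near $y$ is steered to $y$ by a word with at most $C$ arcs and length at most $C\|z-y\|^{1/r}$.*

Fix an integer $S\ge3$. Let $\mathcal A$ be the algebra of polynomials in noncommuting variables $e_1,\dots,e_q$, truncated above degree $S$. Its norm $|\cdot|$, the sum of the absolute values of the coefficients, is submultiplicative. An element has *order at least* $m$ if it has no terms of degree below $m$. The *dilation* by $t>0$ is the automorphism that multiplies terms of degree $m$ by $t^m$.

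Let $\mathfrak g_m$ be the space of Lie polynomials homogeneous of degree $m$. By the Baker–Campbell–Hausdorff formula, $G:=\exp(\mathfrak g_1\oplus\dots\oplus\mathfrak g_S)$ is a group. Substituting the differential operator $F_i$ for $e_i$ turns $x\in\mathfrak g_m$ into a vector field $F_x$.

We identify the arc $(i,t)$ with $te_i$. A *defect* of degree $m$ is an element of $\mathfrak g_m$, where $m\ge3$. An *extended word* $W=(x_1,\dots,x_k)$ is a list of *letters*, each of which is an arc or a defect. Its flow and its *signature* are
$$\Phi^W:=e^{F_{x_k}}\circ\cdots\circ e^{F_{x_1}},\qquad \sigma(W):=\exp x_1\cdots\exp x_k\in G.$$
The signature of a relaxed control is the final value of the solution of $\dot\sigma=\sigma\sum_i\lambda_ie_i$, $\sigma(0)=1$. It also belongs to $G$.

By Gronwall's inequality, the flows of extended words with bounded $\sum_j|x_j|$ have uniformly bounded first and second derivatives. Hence the errors caused by replacing subwords add up, apart from a constant factor. In particular, deleting a letter $x$ changes the flow by at most $C|x|$.

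**LEMMA 1.** *The following hold with $C$ depending only on $q$, $S$ and $K$.*

(a) *Let $g\in G$, and let $g-1$ have order at least $M$ and norm at most $K$. Then $g=\exp x_M\cdots\exp x_S$ with $x_m\in\mathfrak g_m$ and $|x_m|\le C|g-1|$.*

(b) *If $x\in\mathfrak g_m$, then $\exp x$ is the signature of a word with at most $C$ arcs and length at most $C|x|^{1/m}$.*

*Proof.* (a) The part $x_M$ of degree $M$ of $g-1$ lies in $\mathfrak g_M$. The element $\exp(-x_M)g-1$ has order at least $M+1$ and norm at most $C|g-1|$. Repeat the argument.

(b) After a dilation we may assume $|x|\le1$. The iterated group commutator of $\exp(te_{i_1}),\exp e_{i_2},\dots,\exp e_{i_M}$ equals $1+t[e_{i_1},[\dots,e_{i_M}]]$ up to terms of higher degree, and these brackets span $\mathfrak g_M$. We may therefore carry out the procedure in (a) with products of such commutators in place of the factors $\exp x_M$. There are at most $S$ stages, and each uses boundedly many arcs of bounded length. □

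**LEMMA 2.** *Let $0<\ell\le1$. Suppose that two extended words have the same signature, and that in each of them the letters of degree $m$ have total norm at most $K\ell^m$, for every $m$. Then their flows differ uniformly by at most $C\ell^{S+1}$, where $C$ depends on $K$, $S$ and the modes. Either word may be replaced by a relaxed control of duration at most $K\ell$.*

*Proof.* In each case the trajectory solves $\dot z=\sum_mF_{v_m(t)}(z)$, where $v_m(t)\in\mathfrak g_m$ and $\int|v_m|\le K\ell^m$. Starting with the coordinate functions, iterate the identity
$$\varphi(z(t))=\varphi(z(0))+\sum_m\int_0^t(F_{v_m(t')}\varphi)(z(t'))\,dt',$$
and stop expanding a term when its total degree exceeds $S$. The terms of degree at most $S$ depend only on $z(0)$ and the signature. Each of the finitely many other terms is an iterated integral of a bounded function, with total degree at least $S+1$, and is therefore $O(\ell^{S+1})$. □

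**LEMMA 3.** *For every relaxed control there is a forward word with at most $q^2$ arcs whose signature agrees with that of the control up to degree two.*

*Proof.* Put $\mu_i:=\lambda_i\,dt$. Up to degree two, the signature is determined by the masses of the $\mu_i$ and the numbers
$$I_{ij}:=(\mu_i\otimes\mu_j)\{(t,t'):t<t'\},\qquad i\ne j.$$
For $i=1,\dots,q$ in turn, use Theorem 1 to replace $\mu_i$ by a measure with at most $q$ atoms, preserving its mass and all $I_{ij}$, $j\ne i$. The atoms chosen earlier form a $\mu_i$-null set and can be avoided. Then $I_{ij}+I_{ji}$ remains the product of the two masses, so $I_{ji}$ is preserved as well. Finally, order all the atoms by position, and turn an atom of $\mu_i$ with mass $t$ into the arc $(i,t)$. □

## 3. The Arc-Time Problem and Motivation

Fix an initial state $z^0$ and a target $y$. Let $X_N$ be the set of words with at most $N$ arcs such that $\Phi^\xi(z^0)=y$, and let $X_\infty:=\bigcup_NX_N$. The arc-time problem is
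$$(P_N)\qquad\text{minimize } f_0(\xi):=\sum_k\xi_k\ \text{ over }\xi\in X_N\text{ satisfying } f(\xi):=-B(\xi)=0.$$
In [5] the terminal condition is dualized too. Here we keep it in $X_N$, so that it holds exactly. The sharp Lagrangian and the dual function are
$$L(\xi,u,c):=f_0(\xi)+c|f(\xi)|-uf(\xi)=f_0(\xi)+\gamma B(\xi),\qquad\gamma:=c+u,$$
$$H_N(u,c):=\inf_{\xi\in X_N}L(\xi,u,c),\qquad N\le\infty.$$
For $\gamma=2$, $L$ is the length of the word. In that case $H_N$ is the minimum time with $N$ arcs for the symmetric system whose modes are $\pm F_i$.

**EXAMPLE 1.** Consider $\dot z_0=1$, $\dot z_1=v$, $\dot z_2=z_1^2$ with $v=\pm1$. The relaxed control with equal weights steers the origin to $(1,0,0)$. For a forward word of duration one with $N$ arcs,
$$\int_0^1z_1^2\,dt\ge\sum_k\frac{\xi_k^3}{12}\ge\frac1{12N^2}. \tag{2}$$
Thus no forward word reaches this target, and forward words cannot approximate it to an order higher than two.

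Correcting a terminal error of order $N^{-2}$ by Theorem 2 costs backward time $O(N^{-2/r})$. We shall do better by correcting along the whole trajectory, on several scales.

The following count motivates the exponents and is not used in the proofs. Suppose that errors of degree $w$ are removed by words of length $\varepsilon\ell$, inserted at spacing $\ell$. These words interact, leaving an error $\varepsilon^{2w}\ell^M$ of degree $M$ in each interval. Words of length $\varepsilon\ell'$ at spacing $\ell'$ can remove it if $\varepsilon^{2w}\ell^{M-1}\ell'\le(\varepsilon\ell')^M$, that is, if $\ell'/\ell\ge\varepsilon^{-(M-2w)/(M-1)}$.

Accordingly, we define
$$\beta_3:=\frac32,\qquad\beta_M:=\max_{3\le w<M}\left\{\beta_w+\frac{\max\{0,M-2w\}}{M-1}\right\}\quad(M\ge4), \tag{3}$$
and
$$\underline\beta_r:=\frac32+\max\sum_{j=1}^{J-1}\frac{w_{j+1}-2w_j}{w_{j+1}-1}. \tag{4}$$
The last maximum is over all chains of odd integers $3=w_1<\dots<w_J\le r$ with $J\ge1$ and $w_{j+1}>2w_j$.

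**LEMMA 4.**

(a) *We have $\beta_3=\dots=\beta_6=3/2$, and $\beta_r>\beta_{r-1}$ for $r\ge7$.*

(b) *If $3\le w\le m$ and $M\ge m+w$, then*
$$(M-1)\beta_M\ge(m-1)\beta_m+(M-m)\beta_w+M-m-w.$$

(c) *The inequalities (1) hold for all $r\ge3$.*

(d) *We have $\underline\beta_r=\beta_r$ for $3\le r\le6$, and $\underline\beta_r=\beta_r=\frac52-\frac5{r-1}$ for odd $r$ with $7\le r\le31$.*

*Proof.* (a) The sequence is nondecreasing. Its first values, and $\beta_7=5/3$, are read off from (3). If $\beta_M>\beta_{M-1}$, the maximum for $M$ is attained at some $w<M/2$. The corresponding term increases strictly with $M$, so $\beta_{M+1}>\beta_M$.

(b) By (3),
$$(M-1)\beta_M\ge(M-1)\beta_j+M-2j\qquad\text{for } j=w,m. \tag{5}$$
If $m-1\le(M-1)/2$, average these two inequalities and use $\beta_w\le\beta_m$. Otherwise $t:=(M-m)/(M-1)<1/2$. Then $\beta_M\ge\beta_m$ and (5) for $j=w$ give
$$(M-1)\beta_M\ge(m-1)\beta_m+(M-m)\beta_w+t(M-2w),$$
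and $t(M-2w)=M-m-t(2w-1)\ge M-m-w$.

(c) The inequality $\underline\beta_r\le\beta_r$ follows from (3). For $M>2w$,
$$\frac{M-2w}{M-1}\le1-\frac{2w}M+\frac1M\le\kappa\ln\frac Mw+\frac1w-\frac1M.$$
By induction, $\beta_r\le\frac32+\kappa\ln(r/3)+\frac13-\frac1r\le\kappa\ln r+\frac32$.

Let $\tau=5.356\ldots$ be the maximizer in (1). Starting from $w_1=3$, let $w_{j+1}$ be the least odd integer not below $\tau w_j$. Then $w_j+1\le4\tau^{j-1}$, and each term in (4) is at least $1-2/\tau=\kappa\ln\tau$. If $w_J\le r<w_{J+1}$, then $r<4\tau^J$, so
$$\underline\beta_r\ge\tfrac32+(J-1)\kappa\ln\tau\ge\kappa\ln r+\tfrac32-\kappa\ln(4\tau)\ge\kappa\ln r.$$

(d) The first assertion is clear. We show by induction that $w=3$ is optimal in (3) for $7\le M\le31$. Only competitors with $7\le w<M/2$ need checking. The term of such a $w$ minus the term of $3$ is
$$\frac{w-6}{w-1}-\frac{2w-6}{M-1}.$$
This is negative because $2(w-3)(w-1)-30(w-6)=2(w^2-19w+93)>0$. For odd $M$, the chain $3<M$ gives the same value in (4). □

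## 4. Upper and Lower Bounds

### 4.1. APPROXIMATION OF A GENERAL RELAXED CONTROL

We first imitate the control by an extended word, and then eliminate the defects one degree at a time. In the next lemma the defects of the lowest degree are replaced by boundedly many arcs. Their first-order effect is reproduced in all degrees at once, so that only products of defects remain.

**LEMMA 5.** *Let $3\le w\le S$ and $0<\varepsilon\le1$. Let $W$ be an extended word whose arcs have total length at most $K$, and each of whose defects has degree at least $w$ and norm at most $K$. Assume that the defects of degree $w$ have total norm at most $K\varepsilon^w$. Then the following changes can be made together without altering the signature.*

(i) *All defects of degree $w$ are removed, and at most $C$ arcs of total length at most $C\varepsilon$ are inserted.*

(ii) *After each defect $x$ of degree $m>w$, one defect of each degree $M\in[m+w,S]$ is inserted, with norm at most $C\varepsilon^w|x|$.*

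(iii) *At the end, one defect of each degree $M\in[2w,S]$ is appended, with norm at most $C\varepsilon^{2w}$.*

*The constant $C$ depends only on $q$, $S$ and $K$.*

*Proof.* Write $W=(x_1,\dots,x_p)$, and let $I$ be the set of positions of the defects of degree $w$. For $k\le p+1$, let $a_k$ be the signature of the arcs that precede position $k$. Both $a_k$ and $a_k^{-1}$ have norm at most $e^K$.

For $j\in I$ put $y_j:=a_jx_ja_j^{-1}$. By Theorem 1 there are numbers $t_j\ge0$, at most $\dim\mathcal A+1$ of them nonzero, such that
$$\sum_{j\in I}t_jy_j=\sum_{j\in I}y_j,\qquad\sum_{j\in I}t_j|x_j|=\sum_{j\in I}|x_j|. \tag{6}$$

Let $g_k$ be the signature of the arcs and the defects of degree $w$ that precede position $k$. Define $g_k'$ in the same way, with $t_jx_j$ in place of $x_j$ for $j\in I$. Moving the arcs to the right gives $g_k=P_ka_k$ and $g_k'=P_k'a_k$, where
$$P_k:=\prod_{j\in I,\ j<k}\exp y_j,\qquad P_k':=\prod_{j\in I,\ j<k}\exp(t_jy_j).$$
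All products are taken in increasing order of the index. Set $D_k:=(g_k')^{-1}g_k$, so that
$$D_k-1=a_k^{-1}(P_k')^{-1}(P_k-P_k')a_k.$$
The $y_j$ have order at least $w$, and $\sum_j(1+t_j)|y_j|\le C\varepsilon^w$. Hence $D_k-1$ has order at least $w$ and norm at most $C\varepsilon^w$. For $k=p+1$ the linear terms of $P_k-P_k'$ cancel by (6). Thus $D_{p+1}-1$ has order at least $2w$ and norm at most $C\varepsilon^{2w}$.

Let $I'$ be the set of positions of the other defects. Then
$$\sigma(W)=\Big(\prod_{k\in I'}g_k\exp(x_k)g_k^{-1}\Big)g_{p+1}. \tag{7}$$
In the product defining $\sigma(W)$, replace $\exp x_j$ by $\exp(t_jx_j)$ for $j\in I$. Replace $\exp x_k$ by $D_k\exp(x_k)D_k^{-1}$ for $k\in I'$, and append the factor $D_{p+1}$. Since $g_k'D_k=g_k$, the rearrangement leading to (7) shows that the product is unchanged.

It remains to express the new factors by letters. Lemma 1(b), applied to the nonzero $t_jx_j$, gives (i). Lemma 1(a), applied to $D_{p+1}$, gives (iii). If $k\in I'$ and $x_k$ has degree $m$, write $D_k\exp(x_k)D_k^{-1}=\exp(x_k)R_k$. Then
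$$R_k-1=\exp(-x_k)\,[D_k-1,\ \exp(x_k)-1]\,D_k^{-1}$$
has order at least $m+w$ and norm at most $C\varepsilon^w|x_k|$. Lemma 1(a) gives (ii). □

**THEOREM 3** (Upper Bound). *Assume (A). Let $r\ge3$ be an integer, $\lambda$ a relaxed control on $[0,T]$, $z^0\in\mathbb R^n$ and $0<\varepsilon\le1$. There is a word $\xi$ with at most $C_0\varepsilon^{-\beta_r}$ arcs, in which mode $i$ has net time $\int_0^T\lambda_i$, such that*
$$B(\xi)\le C_0T\varepsilon,\qquad\|\Phi^\xi(z^0)-\Phi^\lambda(z^0)\|\le C\varepsilon^r.$$
*Here $C_0$ depends only on $n,q,r$, and $C$ depends in addition on the bounds in (A) and on an upper bound for $T$. If $r=3$ or $r\ge7$, the word can be chosen to depend only on $\lambda$, $r$ and $\varepsilon$.*

*Proof.* Replacing $F_i$ by $TF_i$, we may assume $T=1$. Suppose first that $r=3$ or $r\ge7$.

*Scales.* Put $\beta_2:=0$. For $2\le w\le r$, let $\ell_w$ be the largest integer power of $2$ not exceeding $\varepsilon^{\beta_r-\beta_w}$. Then $h:=\ell_2\le\dots\le\ell_r=1$. By Lemma 4(a) we can fix $S\ge r$ with $(\beta_r-\beta_{r-1})(S+1)\ge r+\beta_r$, so that
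$$h^{-1}\ell_{r-1}^{S+1}\le2\varepsilon^r. \tag{8}$$
Define $\rho_m:=\varepsilon^m\ell_m^{m-1}$ for $3\le m\le r$, and $\rho_m:=\varepsilon^r$ for $m>r$. Since $(m-1)\beta_m\ge m$ for $m\geq3$, we have
$$h^{m-1}\le C\rho_m\qquad(3\le m\le S). \tag{9}$$
We also have
$$\rho_m\,\varepsilon^w\ell_w^{M-m}\le C\rho_M\qquad(3\le w\le m<r,\quad m+w\le M\le S). \tag{10}$$
For $M\le r$ this is Lemma 4(b). For $m+w\le r<M$ it follows from the case $M=r$, because $\ell_w\le1$. For $m+w>r$ the left-hand side is at most $\varepsilon^{m+w}\le\varepsilon^r$.

*The induction.* For $w=3,\dots,r$ we construct an extended word $W_w$ with the following properties.

(a) Its defects have degrees in $[w,r-1]$.

(b) It consists of $1/\ell$ consecutive blocks, where $\ell=\ell_{w-1}$. In each block the arcs have total length at most $C\ell$, and the defects of degree $m$ have total norm at most $C\rho_m\ell$. Each single defect of degree $m$ has norm at most $C\ell^m$.

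(c) It has at most $C/h$ arcs, backward time at most $C\varepsilon$, and the required net times.

(d) Its flow differs uniformly from $\Phi^\lambda$ by at most $C\varepsilon^r$.

The constants in (b) and (c) will depend only on $q$ and $r$.

*Construction of $W_3$.* Divide $[0,1]$ into cells of length $h$ and apply Lemma 3 on each cell. By Lemma 1(a) and a dilation, we can append to the resulting word one defect of each degree $m=3,\dots,S$, with norm at most $Ch^m$, so that its signature equals that of $\lambda$ on the cell. By Lemma 2 and (8), the concatenation of these blocks satisfies (d).

Now delete all defects of degree at least $r$. By (9) their total norm is at most $C\varepsilon^r$, so (d) persists. Properties (a)–(c) follow from the construction and (9).

*Passage from $W_w$ to $W_{w+1}$.* Merge consecutive blocks so that (b) holds with $\ell=\ell_w$. Since $\rho_w\ell_w=(\varepsilon\ell_w)^w$, each merged block, dilated by $1/\ell_w$, satisfies the hypotheses of Lemma 5. Apply the lemma and undo the dilation.

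The block loses its defects of degree $w$ and gains at most $C$ arcs, of total length at most $C\varepsilon\ell_w$. The net times are the coefficients of degree one of the signature, so they do not change. As there are $1/\ell_w\le1/h$ blocks, (c) is preserved.

Each new defect has degree $M\ge2w$ and norm at most $C\ell_w^M$. In one block, the new defects of degree $M$ have total norm at most
$$C\sum_{\substack{w\le m<r\\ m+w\le M}}\rho_m\ell_w\cdot\varepsilon^w\ell_w^{M-m}, \tag{11}$$
where the term $m=w$ accounts for Lemma 5(iii). By (10), this is at most $C\rho_M\ell_w$, which gives (b).

For $m<r$ we have $\rho_m\ell_w\le\ell_{r-1}^m$, and hence (11) is also at most $C\ell_{r-1}^M$. Lemma 2 therefore applies to the old and the new block with $\ell=\ell_{r-1}$. By (8), the flow of the whole word changes by at most $C\varepsilon^r$. Finally, delete the defects of degree at least $r$, whose total norm over all blocks is at most $C\varepsilon^r$. The result is $W_{w+1}$.

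The word $W_r$ contains no defects and has the asserted properties. Its construction used neither the modes nor $z^0$.

*The cases $r=4,5,6$.* Since $\beta_r=3/2$, it suffices to treat $r=6$. Take $S=5$ and let $h$ be the largest integer power of $2$ not exceeding $\varepsilon^{3/2}$. Construct $W_3$ as above, without deleting defects. Its flow is within $Ch^5\le C\varepsilon^6$ of $\Phi^\lambda$. For $m=3,4,5$, its defects of degree $m$ have total norm at most $Ch^{m-1}\le C\varepsilon^m$.

Let $E(t)$ be the endpoint reached from $z^0$ when each defect $x_k$ is multiplied by $t_k\ge0$. As long as $\sum_kt_k|x_k|\le C\varepsilon^3$, the second partial derivatives of $E$ are bounded by $C|x_j||x_k|$. Thus
$$E(t)=E(0)+\sum_kt_kb_k+O(\varepsilon^6),\qquad b_k:=\partial_kE(0)\in\mathbb R^n.$$
Apply Theorem 1 to the vectors $(b_k,|x_k|)$, separately for each degree. In each degree we obtain at most $n+1$ nonzero $t_k$, with $\sum t_kb_k=\sum b_k$ and $\sum t_k|x_k|=\sum|x_k|$. The endpoint changes by $O(\varepsilon^6)$.

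By Lemma 1(b), each surviving defect can be replaced by a word of length $O(\varepsilon)$ with boundedly many arcs and zero net times. By Lemma 2 this causes a further error $O(\varepsilon^6)$. □

### 4.2. A SYSTEM THAT NEEDS MANY ARCS

Fix a chain $3=w_1<\dots<w_J\le r$ attaining the maximum in (4). Consider
$$\dot z_0=1,\qquad\dot z_1=v\in\{-1,1\},\qquad\dot z_{i+1}=z_i^{p_i}\quad(1\le i\le n-2), \tag{12}$$
where $p_i\in\{1,2\}$. Give $z_i$ the *weight* $d_i$, with $d_1=1$ and $d_{i+1}=p_id_i+1$.

The exponents are chosen as follows. Take $p_1=2$, which produces the weight $3$. After reaching the weight $w_j$ with $j<J$, use the exponent $1$ exactly $(w_{j+1}-1)/2-w_j$ times, and then the exponent $2$. This produces the weight $w_{j+1}$. We write $Z_j$ for the coordinate of weight $w_j$.

Parametrized by length, the trajectory of a word satisfies
$$\dot z_1=\pm1,\qquad\dot z_{i+1}=\theta z_i^{p_i},\qquad\theta=\pm1,$$
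with both signs constant on each arc. Its backward time is the measure of the set $E:=\{\theta=-1\}$. A *path* is any such solution, with arbitrary initial values. The rescaling $z_i(t)\mapsto\ell^{-d_i}z_i(t_0+\ell t)$ takes paths to paths.

The next lemma limits what a small amount of backward time can undo.

**LEMMA 6.** *There are $\delta,C>0$ such that every path on an interval $I$ with $|E|\le\delta|I|$ satisfies, for all $i\ge1$ and $p\in\{1,2\}$,*
$$\int_I\theta|z_i|^p\ge\frac12\int_I|z_i|^p-C|E|^{pd_i+1}.$$

*Proof.* We claim that there are $\delta\in(0,1/2)$ and $K$ such that every path on $[0,1]$ with $|E|\le2\delta$ satisfies
$$\|z_i\|_\infty\le K\qquad\text{or}\qquad\int_E|z_i|^p\le\frac14\int_0^1|z_i|^p. \tag{13}$$
If not, then for some $i$ and $p$ there is a sequence of paths with $|E|\to0$ and $\|z_i\|_\infty\to\infty$ for which the second inequality fails.

Passing to subsequences, we show by induction that each coordinate $z_j$ is of one of two kinds. Either it is uniformly bounded, or $\|z_j\|_\infty\to\infty$ and $z_j/\|z_j\|_\infty$ converges uniformly to a nonzero polynomial.

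If $j=1$, or if $z_{j-1}$ is bounded, then $z_j$ has bounded oscillation, and the assertion holds with a constant polynomial. Otherwise $z_{j-1}/\|z_{j-1}\|_\infty$ tends to a polynomial $P\ne0$, and
$$z_j(t)=z_j(0)+\|z_{j-1}\|_\infty^{p_{j-1}}\big(Q(t)+o(1)\big),\qquad Q(t):=\int_0^tP^{p_{j-1}},$$
uniformly in $t$. Since $Q$ is not constant, both $|z_j(0)|$ and $\|z_{j-1}\|_\infty^{p_{j-1}}$ are $O(\|z_j\|_\infty)$. So $z_j$ is of the second kind along a subsequence.

In particular, $\int_0^1|z_i|^p/\|z_i\|_\infty^p$ has a positive limit, whereas $\int_E|z_i|^p/\|z_i\|_\infty^p\le|E|\to0$. This contradiction proves (13).

Now let $I'$ run through the maximal dyadic subintervals of $I$ in which $E$ has density greater than $\delta$. They are disjoint, cover $E$ up to a null set, and have total length at most $|E|/\delta$. By maximality, the density in each is at most $2\delta$. Rescaling (13) gives
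$$\int_{E\cap I'}|z_i|^p\le\frac14\int_{I'}|z_i|^p+K^p|I'|^{pd_i+1}.$$
Sum over $I'$ and use $\int_I\theta|z_i|^p=\int_I|z_i|^p-2\int_E|z_i|^p$. □

Put $b_1:=3/2$ and $b_{j+1}:=b_j+(w_{j+1}-2w_j)/(w_{j+1}-1)$, so that $b_J=\underline\beta_r$.

**LEMMA 7.** *For each $j\le J$ there is $a_j>0$ with the following property. If $0<\varepsilon\le a_j$, then every path on $[0,1]$ with $|E|\le\varepsilon$ and at most $a_j\varepsilon^{-b_j}$ arcs satisfies*
$$Z_j(1)-Z_j(0)\ge\varepsilon^{w_j}.$$

*Proof.* The estimate (2) holds for every path on $[0,1]$, with the lengths of the arcs in place of $\xi_k$. With Lemma 6 it gives
$$Z_1(1)-Z_1(0)\ge\Big(\frac1{24a_1^2}-C\Big)\varepsilon^3,$$
which proves the case $j=1$ for small $a_1$.

Assume the assertion for $j$. Write $w,b$ for $w_j,b_j$, and $w',b'$ for $w_{j+1},b_{j+1}$. Let $Y$ be the coordinate with $\dot Z_{j+1}=\theta Y^2$. Its weight is $(w'-1)/2$.

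*Step 1.* We show that there are $a',\eta'>0$ such that, for $\varepsilon\le a'$, every path on $[0,1]$ with $|E|\le\varepsilon$ and at most $a'\varepsilon^{-b}$ arcs satisfies
$$\int_0^1Y^2\ge\eta'\varepsilon^{2w}. \tag{14}$$

For small $a'$, the induction hypothesis applies, with $6\varepsilon$ in place of $\varepsilon$, to every rescaled subinterval of length at least $1/6$. Hence $Z_j$ increases by at least $\varepsilon^w$ over each such subinterval. If $Z_j(1/2)\ge0$, then $Z_j\ge\varepsilon^w$ on $[2/3,1]$. Otherwise $Z_j\le-\varepsilon^w$ on $[0,1/3]$.

We carry this bound through the linear equations between $Z_j$ and $Y$. Suppose that $d_i\ge w$, that $p_i=1$, and that $|z_i|\ge\eta\varepsilon^w$ on an interval $I$ of length $\ell$, with $\eta$ and $\ell$ independent of $\varepsilon$. Then $z_i$ has constant sign on $I$. If $a'$ is small, Lemma 6 shows that over every subinterval of $I$ of length at least $\ell/6$, the increment of $z_{i+1}$ has this sign and has magnitude at least
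$$\frac{\eta\ell}{12}\varepsilon^w-C\varepsilon^{w+1}\ge\frac{\eta\ell}{24}\varepsilon^w.$$
Comparing again with the value at the midpoint, we find $|z_{i+1}|\ge\eta\ell\varepsilon^w/24$ on one of the outer thirds of $I$. After finitely many repetitions we reach $Y$, and (14) follows.

*Step 2.* Consider a path on $[0,1]$ with $|E|\le\varepsilon\le a_{j+1}$ and $N\le a_{j+1}\varepsilon^{-b'}$ arcs. Divide $[0,1]$ into $k:=\lfloor\nu\varepsilon^{-(b'-b)}\rfloor$ equal intervals. The constant $\nu>0$ is chosen first, as indicated below, and $a_{j+1}$ afterwards. Since $b'>b$, we can ensure that $k\ge\frac12\nu\varepsilon^{-(b'-b)}\ge1$.

In at least $k/2$ of the intervals, $E$ has density at most $4\varepsilon$ and the number of arcs is at most
$$1+4N/k\le1+8a_{j+1}\nu^{-1}\varepsilon^{-b}\le a'(4\varepsilon)^{-b},$$
provided $a_{j+1}$ is small. Rescale each of these intervals and apply (14) with $4\varepsilon$ in place of $\varepsilon$. Since $(b'-b)(w'-1)=w'-2w$, we obtain
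$$\int_0^1Y^2\ge\frac k2\,k^{-w'}\eta'\varepsilon^{2w}\ge\frac{\eta'}2\nu^{1-w'}\varepsilon^{w'}.$$
By Lemma 6,
$$Z_{j+1}(1)-Z_{j+1}(0)\ge\Big(\frac{\eta'}4\nu^{1-w'}-C\Big)\varepsilon^{w'}.$$
We choose $\nu$ so small that the factor in parentheses is at least one. □

**THEOREM 4** (Lower Bound). *For every integer $r\ge3$ there are a dimension $n$, two modes satisfying (A), points $z^0,y\in\mathbb R^n$ and a constant $a>0$ with the following properties.*

(a) *The constant relaxed control $(1/2,1/2)$ steers $z^0$ to $y$ in time one, and $f_0=1$ on $X_\infty$.*

(b) *The modes and their brackets of length at most $r$ span $\mathbb R^n$ at $y$.*

(c) *If $0<\varepsilon\le a$, every word with at most $a\varepsilon^{-\underline\beta_r}$ arcs and $B(\xi)\le\varepsilon$ satisfies $\|\Phi^\xi(z^0)-y\|\ge\varepsilon^r$.*

*Proof.* Take (12) with $z^0=0$ and $y=(1,0,\dots,0)$. To obtain (A), multiply the terms $z_i^{p_i}$ by a smooth function of compact support. Let this function equal one on an open ball containing $y$ and all trajectories from $z^0$ of words of length at most $3$. Then (a) is clear.

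Write the two modes as $F_0\pm\partial_1$. Near $y$ we have $(\operatorname{ad}\partial_i)^{p_i}F_0=p_i\,\partial_{i+1}$. By induction, $\partial_i$ is a linear combination of brackets of length $d_i\le r$. Together with $F_0$ these fields span $\mathbb R^n$, which proves (b).

For (c), take $a\le1/2$. The coordinate $z_0$ of the endpoint equals $f_0(\xi)$, so we may assume $|f_0(\xi)-1|<1/2$. The length $\ell=f_0(\xi)+2B(\xi)$ then lies in $[1/2,3]$. After rescaling to $[0,1]$, the backward time is at most $2\varepsilon$. For small $a$, Lemma 7 shows that the final value of $Z_J$ is at least $\ell^{w_J}(2\varepsilon)^{w_J}\ge\varepsilon^r$. □

## 5. Applications

### 5.1. THE DUAL FUNCTION

In this and the next subsection we assume (A) and the following condition.

**(R)** Some relaxed control steers $z^0$ to $y$, and the modes and their brackets of length at most $r$ span $\mathbb R^n$ at $y$, where $r\ge3$.

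Let $\overline T$ be the minimum time over relaxed controls. It is attained by weak compactness.

**THEOREM 5.** *Under (A) and (R) there are $C_1$ and $N_0$ such that, whenever $N\ge N_0$ and $\gamma=c+u\ge2$,*
$$H_\infty(u,c)\le\overline T,\qquad0\le H_N(u,c)-H_\infty(u,c)\le C_1\gamma N^{-1/\beta_r}. \tag{15}$$
*For the system of Theorem 4, this difference is at least $\gamma(a/N)^{1/\underline\beta_r}$ for all large $N$.*

*Proof.* Apply Theorem 3 to an optimal relaxed control, and append a word given by Theorem 2, which has length $O(\varepsilon)$. We obtain an element of $X_\infty$ with $L\le\overline T+C\gamma\varepsilon$. Letting $\varepsilon\to0$ proves the first inequality.

Now take any $\xi\in X_\infty$ with $L(\xi,u,c)\le\overline T+1$. Since $\gamma\ge2$, its length is at most $\overline T+1$. Regard it as a relaxed control for the $2q$ modes $\pm F_i$, and apply Theorem 3 to these modes. The resulting word has the same net time for each of the $2q$ modes, and a backward time $B'\le C\varepsilon$ with respect to them.

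Read as a word in the original modes, it has the value $f_0(\xi)$ and backward time $B(\xi)+B'$. Its terminal error is at most $C\varepsilon^r$. For small $\varepsilon$, Theorem 2 removes this error with boundedly many arcs of length $O(\varepsilon)$. We have thus found a word in $X_\infty$ with at most $C\varepsilon^{-\beta_r}$ arcs and
$$L\le L(\xi,u,c)+C\gamma\varepsilon.$$
The constants are independent of $\xi$ and $\gamma$. Choosing $\varepsilon=(C/N)^{1/\beta_r}$ and taking the infimum over $\xi$ proves (15).

For the system of Theorem 4 we have $H_\infty=\overline T=1$. By part (c) of that theorem, for large $N$ every $\xi\in X_N$ has $B(\xi)>(a/N)^{1/\underline\beta_r}$. □

**REMARK 1.** The worst-case rate is therefore exactly $N^{-2/3}$ for $3\le r\le6$, exactly $N^{-3/5}$ for $r=7$, and exactly $N^{-8/15}$ for $r=9$. No positive exponent is valid for all $r$. For $\gamma=2$ these are statements about the minimum time of a symmetric system, for which all the words involved are admissible controls.

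### 5.2. THE MSG ALGORITHM WITH A GROWING NUMBER OF ARCS

We first note that, for any sequence in $X_\infty$,
$$B(\xi^k)\to0\quad\Longrightarrow\quad\liminf_kf_0(\xi^k)\ge\overline T. \tag{16}$$
Indeed, along a subsequence with bounded $f_0$, deleting the backward arcs moves the endpoint by $O(B(\xi^k))$. A weak limit of the resulting controls then steers $z^0$ to $y$. By (15) and (16), $\sup H_\infty=\overline T$. We call $(u,c)$ a *dual solution* if $H_\infty(u,c)=\overline T$.

Theorem 5 indicates when the number of arcs should be increased.

**Step 0.** Set $(u_0,c_0)=(0,2)$ and take $N_0$ as in Theorem 5.

**Step k.1.** Find a minimizer $\xi^k$ of $L(\cdot,u_k,c_k)$ over $X_{N_k}$. Put $B_k:=B(\xi^k)$, $\gamma_k:=c_k+u_k$ and $\delta_k:=N_k^{-1/\beta_r}$.

**Step k.2.** If $B_k\le\gamma_k\delta_k$, double $N_k$ and keep $(u_k,c_k)$. Otherwise keep $N_k$ and set $(u_{k+1},c_{k+1}):=(u_k+1,c_k+2)$.

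The minimizer exists because $L$ dominates the length. The dual update is the MSG step of [5, 8] with both step-size parameters equal to $1/B_k$. The next result is an analogue, for the control problem, of [5, Theorem 9].

**THEOREM 6.** *Under (A) and (R), $B_k\to0$ and $f_0(\xi^k)\to\overline T$. The sequence $\{(u_k,c_k)\}$ is bounded if and only if a dual solution exists. In that case it is eventually equal to a dual solution, and*
$$B_k+|f_0(\xi^k)-\overline T|=O(N_k^{-1/\beta_r}).$$

*Proof.* By (15), and since $f_0+B\ge0$,
$$\tfrac12\gamma_kB_k\le f_0(\xi^k)+\gamma_kB_k\le\overline T+C_1\gamma_k\delta_k. \tag{17}$$

Suppose there are finitely many dual updates, the last of which produces $(u,c)$. Then $N_k\to\infty$ and $B_k=O(\delta_k)$. By (16), $H_\infty(u,c)=\lim_kH_{N_k}(u,c)\ge\overline T$, so $(u,c)$ is a dual solution. The middle expression in (17) is then at least $\overline T$ for large $k$, and the stated rate follows.

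Suppose there are infinitely many updates, so that $\gamma_k\to\infty$. At an update with $\gamma_k\ge4C_1$, the inequality $B_k>\gamma_k\delta_k$ and (17) give $\gamma_k^2\delta_k\le4\overline T$. From one update to the next, $\gamma_k$ grows by $3$ and $\delta_k$ does not increase. Hence $\gamma_k\delta_k\to0$ along the whole sequence. Now (16) and (17) give $B_k\to0$ and $f_0(\xi^k)\to\overline T$.

If in this case there were a dual solution, with $c+u=\bar\gamma$, then (17) would give $(\gamma_k-\bar\gamma)B_k\le C_1\gamma_k\delta_k$. For large $k$ this implies $B_k\le\gamma_k\delta_k$, so the updates would stop, a contradiction. □

### 5.3. THE ORDER BARRIER FOR SPLITTING METHODS

Let $q=2$ and $p>2$. A sequence of words $\xi^N$, with at most $N$ arcs, *has order $p$* if
$$\sup_z\big\|\Phi^{\xi^N}(z)-e^{(F_1+F_2)/2}(z)\big\|=O(N^{-p})$$
for every pair of modes satisfying (A), in every dimension. Let $\alpha(p)$ be the supremum of the numbers $\alpha$ for which some sequence of order $p$ has $B(\xi^N)=O(N^{-\alpha})$.

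**THEOREM 7.** *We have $\alpha(p)>0$ for every $p>2$, and*
$$\frac1{\alpha(p)}=\kappa\ln(p\ln p)+O(1)\qquad\text{as }p\to\infty.$$

*Proof.* For $r\ge7$, Theorem 3 with $\varepsilon=(C_0/N)^{1/\beta_r}$ gives words, independent of the modes, of order $r/\beta_r$ and with backward time $O(N^{-1/\beta_r})$. By (1), $r/\beta_r\to\infty$, so $\alpha(p)>0$. For large $p$, the choice $r=\lceil p\ln p\rceil$ satisfies $r/\beta_r\ge p$. Hence $1/\alpha(p)\le\kappa\ln r+3/2$.

Conversely, let $r=\lfloor\frac\kappa2p\ln p\rfloor$. For large $p$, (1) gives $r/\underline\beta_r<p$. With $\varepsilon=(a/N)^{1/\underline\beta_r}$ we then have $N^{-p}=o(\varepsilon^r)$. By Theorem 4(c), every sequence of order $p$ satisfies $B(\xi^N)>\varepsilon$ for large $N$. Thus $1/\alpha(p)\ge\underline\beta_r\ge\kappa\ln r$. □

**REMARK 2.** When $\underline\beta_r<\beta_r$, which first happens at $r=8$, we have not determined the optimal exponent. Theorems 3 and 4 place it between these two numbers, which differ by at most $3/2$.
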